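# MINIMAX COMPLEXITY OF THE DU–CHEN WOLFE-TYPE LINE SEARCH, AND AN OPTIMAL THREE-TERM METHOD FOR SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line search of Du and Chen accepts a step $s$ when $f$ decreases by $\rho\|s\|^2$ and $\nabla f(x+s)^Ts\ge-2\sigma\|s\|^2$, where $\rho\le\sigma$. We find the order of the number of such searches needed by the best choice of directions, in the worst case over admissible steps. For convex functions with $L$-Lipschitz gradient, quadratic growth constant $\mu$ and initial gap at most $\Delta$, it is $(L/\rho+\sigma/\mu)\log(\Delta/\varepsilon)$ in every dimension. A three-term method that uses $L$ and $\Delta$, but not $\mu$, attains this order. Directions chosen with full knowledge of $f$ cannot improve it. We prove the corresponding formula for every exponent $p\ge2$ in the line search and every growth order $q\in[2,\infty]$. As $\varepsilon\to0$, the optimal first-order rate is attainable exactly when $p=3-2/q$. Without convexity, steepest descent already has the best dimension-free bound for reaching a small gradient.

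**AMS Subject Classification:** 65K05, 90C25, 90C60

**Key Words:** unconstrained optimization, line search, three-term conjugate gradient method, minimax complexity

## 1. Introduction

Let $f:R^n\to R$ be a smooth function with gradient $g$. A line search method for the problem

$$\min_{x\in R^n}f(x)\tag{P}$$

starts from a point $x_1$ and generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\quad\alpha_k>0.\tag{1}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. Conjugate gradient methods, such as that of Fletcher and Reeves [7], combine $g_k$ with $d_{k-1}$. Beale [1] added a stored restart direction $d_t$, which leads to

$$d_k=-\vartheta_kg_k+\beta_kd_{k-1}+\gamma_kd_t .\tag{2}$$

The usual normalization is $\vartheta_k=1$, and we allow any $\vartheta_k\ge0$. Powell [15] supplied tests for deciding when to restart. Dai and Yuan [3] studied the convergence of the general form.

Du and Chen [6] asked whether another Wolfe-type line search could make these methods more efficient. Their proposal is the case $p=2$ of

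$$f(x_k+s_k)-f(x_k)\le-\rho\|s_k\|^p,\tag{3}$$

$$g(x_k+s_k)^Ts_k\ge-p\sigma\|s_k\|^p .\tag{4}$$

A quadratic decrease condition was used earlier by Grippo and Lucidi [8]. Assuming descent directions and several conditions on the coefficients, Du and Chen obtained $\liminf\|g_k\|=0$. Their paper contains no estimate of efficiency.

Optimal rates are known for methods that have more control over their steps. Nesterov, Gasnikov, Guminov and Dvurechensky [14] use two searches per iteration, one of which must be as good as a gradient step. Drori and Taylor [5] use an exact search from an auxiliary point. Karimi and Vavasis [9] safeguard conjugate gradients by accelerated gradient steps. Kuruzov, Dorofeev and Gasnikov [11] determine how much memory exact subspace methods need.

These arguments do not apply under (3), (4). For $p=2$ and $f=L\|x\|^2/2$, every descent direction has an admissible step that removes at most a fraction $8\rho/L$ of the gap. On a flat function the search may stop far too early. How fast, then, can any method be under this line search?

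We show that, for smooth convex functions, these two effects are the only obstacles and that their costs add. Suppose the level set with gap $\xi$ lies within distance $R(\xi)$ of the minimizers, where $R$ is a power function as in Section 2. Then the minimax number of iterations for reducing the gap from $\Delta$ to $\varepsilon\le\Delta/2$ has the order

$$I(\varepsilon)=\int_\varepsilon^\Delta\big(N_1(\xi)+N_2(\xi)\big)\frac{d\xi}{\xi},\tag{5}$$

where

$$N_1(\xi)=\frac{L^{p/2}\xi^{1-p/2}}{\rho},\qquad N_2(\xi)=\Big(\frac{\sigma R(\xi)^p}{\xi}\Big)^{1/(p-1)} .$$

Both terms are already forced in one variable, where there is no direction to choose. The main task is to construct a method of the form (2) that needs no more iterations in $n$ variables.

The construction uses three known ideas. The first is the shortest-residual form of conjugate gradients, due to Wolfe [17]. The second is to carry a linearization error with the aggregated gradient, as in Kiwiel [10]. The third is to use the current gradient as a prediction of the next one, as in optimistic online learning [16], whose connection with acceleration is described in [2]. We make this prediction only when Powell's test calls for a restart.

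Section 2 states the method and proves the one-step estimates. Section 3 contains the matching upper and lower bounds and the nonconvex results. Section 4 discusses their scope.

## 2. Preliminaries

Throughout, $p\ge2$, $0<\rho\le\sigma$, and the norm is Euclidean. A step satisfying (3), (4) is called *admissible*. A method stops if $g_k=0$, so we consider only iterations with $g_k\ne0$. We use two assumptions.

(a) $f$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

(b) $f$ is convex, it attains its minimum $f^*$ on a set $X^*$, and $f_1-f^*\le\Delta$. Whenever $f(x)\le f_1$,

$$\operatorname{dist}(x,X^*)\le R(f(x)-f^*),\qquad R(\xi)=D(\xi/\Delta)^{1/q}.$$

Here $q\in[2,\infty]$. The constants satisfy $LD^2\ge q(q-1)\Delta$ if $q<\infty$, and $LD^2\ge2\Delta$ if $q=\infty$.

For $q=2$, assumption (b) is quadratic growth with constant $\mu=2\Delta/D^2\le L$. For $q=\infty$ it only bounds the distance to $X^*$ by $D$.

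We write

$$\ell_k=\|s_k\|,\qquad\delta_k=f_k-f_{k+1},\qquad y_k=g_{k+1}-g_k,\qquad b_k=g_{k+1}^Td_k/\|d_k\| .$$

Then (3), (4) read $\delta_k\ge\rho\ell_k^p$ and $b_k\ge-p\sigma\ell_k^{p-1}$. For a convex function satisfying (a), a standard inequality [13, Theorem 2.1.5] gives

$$\|y_k\|^2\le2L(\delta_k+b_k\ell_k).\tag{6}$$

**Lemma 1.** *Suppose that (a) holds and $g_k^Td_k<0$. Then an admissible step exists. If $f$ is convex, there is an admissible "long step" with $\delta_k=\rho\ell_k^p$, and an admissible "short step" with $p\sigma\ell_k^{p-1}\le\|g_{k+1}\|$.*

*Proof.* Put $\psi(\ell)=f(x_k+\ell d_k/\|d_k\|)$ and $\chi(\ell)=\psi(\ell)-\psi(0)+\rho\ell^p$. We have $\chi(0)=0$, $\chi'(0)<0$ and $\chi(\ell)\to\infty$. The largest zero $\ell$ of $\chi$ is therefore positive, and $\chi'(\ell)\ge0$. Thus (3) holds with equality and $\psi'(\ell)\ge-p\rho\ell^{p-1}$, which implies (4). This is the long step.

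If $f$ is convex, the increasing function $\psi'(\ell)+p\sigma\ell^{p-1}$ has a positive zero. At this zero (4) holds with equality, and $\delta_k\ge-\ell\psi'(\ell)=p\sigma\ell^p$ gives (3). This is the short step. □

We now describe the method. Set

$$\tau=\rho^{1-1/p}\sigma^{1/p},\qquad K=\tau/\rho\ge1,\qquad r(w)=\tau w^{p-1},\qquad V(w)=Lw^2+2\tau w^p .$$

For a vector $v$ and a number $e\ge0$, let $W(v,e)$ be the least $w\ge0$ such that $\|v\|\le r(w)$ and $e\le V(w)$.

**Algorithm A.** Put $v_0=0$ and $\bar e_0=\Delta$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Choose $\lambda_k\in[0,1]$ so that the pair

$$v_k=(1-\lambda_k)v_{k-1}+\lambda_kg_k,\qquad e_k=(1-\lambda_k)\bar e_{k-1}$$

minimizes $W(v_k,e_k)$. Put $w_k=W(v_k,e_k)$, $r_k=r(w_k)$, $V_k=V(w_k)$ and $\theta_k=w_kr_k/V_k$.

*Step 2.* Call $k$ a *restart iteration* if $k\ge2$, $k-1$ is not a restart iteration, and Powell's test

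$$|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2\tag{7}$$

holds. Let $h_k=g_k$ at a restart iteration and $h_k=0$ otherwise. Put

$$d_k=-(1-\theta_k)v_k-\theta_kh_k .\tag{8}$$

*Step 3.* Take any admissible step along $d_k$, and put $\bar e_k=e_k+\|v_k\|\ell_k$.

Step 1 is a scalar problem determined by three inner products. Without the second argument of $W$, it would be Wolfe's shortest-residual rule. The algorithm stores a fixed number of vectors and uses neither $D$ nor $q$.

**Lemma 2.** *Suppose that (a) holds and $\Delta>0$. Then Algorithm A is well defined, and*

$$\|v_k\|=r_k>0,\qquad g_k^Tv_k\ge r_k^2,\qquad0<\theta_k\le\tfrac12,\qquad\|d_k\|\ge r_k/2 .\tag{9}$$

*Every $d_k$ is a descent direction of the form (2). The third term is needed only after a restart iteration, and then $t=k-2$.*

*Proof.* We argue by induction, using $\bar e_{k-1}>0$. If $\lambda_k=1$, then $v_k=g_k$ and $e_k=0$, so the first two relations hold.

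Let $\lambda_k<1$. Then $e_k>0$, hence $w_k>0$, and increasing $\lambda_k$ strictly decreases $e_k$. If $\|v_k\|<r_k$, a small increase of $\lambda_k$ would therefore decrease $W$. So $\|v_k\|=r_k$. If $g_k^Tv_k<\|v_k\|^2$, a small increase would decrease both $\|v_k\|$ and $e_k$, which is again impossible.

The bound on $\theta_k$ follows from $V(w)\ge2wr(w)$. By (8), both $-d_k^Tv_k$ and $-d_k^Tg_k$ are at least $(1-\theta_k)r_k^2$. This gives $\|d_k\|\ge r_k/2$ and descent. Lemma 1 provides a step, and then $\bar e_k>0$.

It remains to verify (2). The direction $d_1$ is a positive multiple of $-g_1$. Let $k\ge2$. If $k-1$ is not a restart iteration, then $v_{k-1}$ is a multiple of $d_{k-1}$. If it is one, then $v_{k-2}$ is a multiple of $d_{k-2}$, and $d_{k-1}$ is a combination of $v_{k-2}$ and $g_{k-1}$ in which $g_{k-1}$ has a nonzero coefficient. Hence $g_{k-1}$ and $v_{k-1}$ lie in the span of $d_{k-1}$ and $d_{k-2}$. In both cases, Step 1 and (8) give (2). □

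Call an iteration $k$ *regular* if it is a restart iteration or if (7) fails at $k+1$. If $k$ is not regular, then $k+1$ is a restart iteration and so is regular. At every regular iteration,

$$\|g_{k+1}-h_k\|\le\tfrac54\|y_k\| .\tag{10}$$

Indeed, at a restart iteration the left side equals $\|y_k\|$. Otherwise $h_k=0$, and the failure of (7) gives $g_{k+1}^Ty_k\ge0.8\|g_{k+1}\|^2$.

**Lemma 3.** *Suppose that (a), (b) hold. Then $V_1\le\Delta$ and*

$$f_k-f^*\le V_k+r_kR(f_k-f^*).\tag{11}$$

*Proof.* Trying $\lambda_1=0$ shows that $V_1\le\Delta$. We claim that

$$f(x)\ge f_k-e_k+v_k^T(x-x_k)\quad\text{for all }x .\tag{12}$$

The inequality $f(x)\ge f_k-\bar e_{k-1}+v_{k-1}^T(x-x_k)$ holds for $k=1$ by (b). For $k>1$ it follows from (12) at $k-1$, because $f_k\le f_{k-1}$ and $v_{k-1}^Ts_{k-1}\ge-\|v_{k-1}\|\ell_{k-1}$. Combining it with $f(x)\ge f_k+g_k^T(x-x_k)$, with weights $1-\lambda_k$ and $\lambda_k$, proves (12). Now take $x$ to be the point of $X^*$ nearest to $x_k$. □

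The next lemma is the main estimate. At a regular iteration, either $f$ decreases substantially or $w_k$ contracts, however far the line search overshoots. Put

$$B=(8p)^p,\qquad T(w)=V(w)-\frac{\tau w^p}{2p}.$$

**Lemma 4.** *Suppose that (a), (b) hold. For every $k$ and every $a>0$,*

$$V_{k+1}\le V_k+a\tau w_k^p+a^{1-p}K\delta_k .\tag{13}$$

*If $k$ is regular, then also*

$$V_{k+1}\le T(w_k)+BK\delta_k .\tag{14}$$

*Proof.* We omit the index $k$. Trying $\lambda_{k+1}=0$ gives $V_{k+1}\le V+r\ell$. By considering $\ell\le aw$ and $\ell>aw$ separately, we get

$$r\ell=\tau w^{p-1}\ell\le a\tau w^p+a^{1-p}\tau\ell^p .$$

Since $\tau\ell^p\le K\delta$ by (3), this proves (13).

Let $k$ be regular. We distinguish two cases.

*Case 1:* $\delta>8^{-p}\rho w^p$. Then $\tau w^p<8^pK\delta$, and (13) with $a=1$ gives

$$V_{k+1}\le T(w)+2\tau w^p+K\delta\le T(w)+(2\cdot8^p+1)K\delta .$$

This implies (14).

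*Case 2:* $\delta\le8^{-p}\rho w^p$. Then $\ell\le w/8$ by (3), and $\delta\le wr/64$. We try $\lambda_{k+1}=\theta$, which produces

$$\hat v=(1-\theta)v+\theta g_{k+1},\qquad\hat e=(1-\theta)(e+r\ell).$$

Since $r\ell\le wr/8=\theta V/8$, we have

$$\hat e\le(1-\theta/2)V .\tag{15}$$

Substituting $(1-\theta)v=-d-\theta h$ in the cross term of $\|\hat v\|^2$ gives the identity

$$\|\hat v\|^2=(1-\theta)^2r^2-2\theta b\|d\|-\theta^2\|h\|^2+\theta^2\|g_{k+1}-h\|^2 .\tag{16}$$

The inequality $Lw^2\le V$ is equivalent to $L\theta\le r/w$. Hence (10) and (6) yield

$$\theta^2\|g_{k+1}-h\|^2\le4\theta\frac rw(\delta+b\ell)\le\frac{\theta r^2}{16}+\frac{\theta r}{2}\max\{b,0\}.\tag{17}$$

If $b\ge0$, then $-2\theta b\|d\|\le-\theta br$ by (9), and this absorbs the last term of (17). Therefore

$$\|\hat v\|^2\le(1-\theta)^2r^2+\theta r^2/16 .$$

If $b<0$, then $|b|\ell\le\delta$ by (6), and $|b|\le p\sigma\ell^{p-1}$ by (4). Using $\sigma\rho^{p-1}=\tau^p$, we obtain

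$$|b|^p\le p\sigma(|b|\ell)^{p-1}\le p\sigma\delta^{p-1}\le p\,(8^{1-p}r)^p .$$

As $p^{1/p}<3/2$, it follows that $|b|\le3r/16$. Since $\|d\|\le r+\theta\|h\|$,

$$2\theta|b|\|d\|-\theta^2\|h\|^2\le2\theta|b|r+\theta^2b^2\le\Big(\frac38+\frac9{512}\Big)\theta r^2 .$$

Together with (16) and (17), this gives $\|\hat v\|^2\le(1-\theta)^2r^2+\theta r^2/2$.

For either sign of $b$, the bound $\theta\le1/2$ now implies $\|\hat v\|^2\le(1-\theta)r^2$. Thus

$$\|\hat v\|\le(1-\theta/2)r .\tag{18}$$

Put $w'=(1-\theta/(2p))w$. By Bernoulli's inequality, $r(w')\ge(1-\theta/2)r$ and $V(w')\ge(1-\theta/2)V$. So (15) and (18) give $w_{k+1}\le W(\hat v,\hat e)\le w'$. Finally,

$$V_{k+1}\le V(w')\le\Big(1-\frac\theta{2p}\Big)V=T(w),$$

because $\theta V=\tau w^p$. □

**Lemma 5.** *Suppose that (a), (b) hold, and put $\xi_k=f_k-f^*+V_k/(BK)$. For every $k$ there is $k'\in\{k+1,k+2\}$ such that*

$$\xi_{k'}\le\xi_k-\frac{\rho w_k^p}{4pB}.\tag{19}$$

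*Proof.* If $k$ is regular, take $k'=k+1$ and use (14). Otherwise $k+1$ is regular. Both $T$ and $V-T$ are increasing, so

$$T(w_{k+1})\le T(w_k)+\max\{V_{k+1}-V_k,0\}.$$

Apply (14) at $k+1$, and (13) at $k$ with $a=1/(4p)$. This gives

$$V_{k+2}\le V_k-\frac{\tau w_k^p}{4p}+BK(\delta_k+\delta_{k+1}).$$

Dividing by $BK$ proves (19) with $k'=k+2$. □

## 3. Main Results

Recall $I(\varepsilon)$ from (5), and put $N=N_1+N_2$. Direct calculation gives

$$N(\xi)\ge N_1(\xi)^{1/p}N_2(\xi)^{1-1/p}=KR(\xi)\sqrt{L/\xi}\ge K\qquad(0<\xi\le2\Delta).\tag{20}$$

The last inequality uses $LD^2\ge2\Delta$ and $q\ge2$.

**Theorem 1.** *Suppose that (a), (b) hold and $0<\varepsilon\le\Delta/2$. For every choice of admissible steps, Algorithm A reaches $f_k-f^*\le\varepsilon$ within $C\,I(\varepsilon)$ iterations. The constant $C$ depends only on $p$.*

*Proof.* All constants in this proof depend only on $p$. Starting from $k=1$, divide the iterations into the blocks of length one or two given by Lemma 5. The values $\xi_k$ decrease from block to block, and $\xi_1\le2\Delta$ by Lemma 3.

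Consider the start of a block, and write $\xi=\xi_k$ and $w=w_k$. Since $f_k-f^*\le\xi$, inequality (11) gives

$$\xi\le2V_k+r_kR(\xi)=2Lw^2+4\tau w^p+\tau w^{p-1}R(\xi).$$

One of the three terms is at least $\xi/3$. Solving for $w$ in each case, and using $\tau^p=\sigma\rho^{p-1}$ and (20), we find

$$\frac{\xi}{\rho w^p}\le\max\big\{6^{p/2}N_1(\xi),\ 12K,\ 3^{p/(p-1)}N_2(\xi)\big\}\le C_1N(\xi).$$

By (19), the block lowers $\xi$ by at least $c_1\xi/N(\xi)$.

On any interval $[\zeta/2,\zeta]$, the function $N$ varies by a factor of at most $2^p$. Also $N\ge1$ on $(0,2\Delta]$. Therefore at most $C_2N(\zeta)$ blocks start with $\xi_k\in(\zeta/2,\zeta]$. Sum this bound over the values $\zeta=2^{1-j}\Delta>\varepsilon$, $j\ge0$. Since $\varepsilon\le\Delta/2$, the sum is at most $C_3I(\varepsilon)$. After this many blocks, $f_k-f^*\le\xi_k\le\varepsilon$. □

**Theorem 2.** *Let the constants be as in (b), let $n\ge1$, and let $0<\varepsilon\le\Delta/2$. There are a function $f$ on $R^n$ and a point $x_1$, satisfying (a), (b), with the following property. However the descent directions are chosen, admissible steps can be taken along them so that at least $c\,I(\varepsilon)$ iterations are needed to reach $f_k-f^*\le\varepsilon$. The constant $c>0$ depends only on $p$ and $q$.*

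*Proof.* Write $I=I_1+I_2$, according to the two terms of (5). It suffices to give an example for each term.

*The term $I_2$.* Let $f(x)=\varphi(\|x\|)$, where $\varphi$ is strictly convex, $\varphi(0)=\varphi'(0)=0$ and $\varphi''\le L$. Such an $f$ is convex and satisfies (a). Take $\|x_1\|=D$, and always use the short step of Lemma 1. Then

$$0<\|x_k\|-\|x_{k+1}\|\le\ell_k\le\big(\varphi'(\|x_{k+1}\|)/\sigma\big)^{1/(p-1)} .$$

Since $\varphi'$ is increasing, the integral of $(\sigma/\varphi')^{1/(p-1)}$ over $[\|x_{k+1}\|,\|x_k\|]$ is at most $1$. So the number of iterations is at least

$$\int_{\varphi^{-1}(\varepsilon)}^D\big(\sigma/\varphi'(u)\big)^{1/(p-1)}du .\tag{21}$$

For $q<\infty$, take $\varphi(u)=\Delta(u/D)^q$ on $[0,D]$, and continue it with constant second derivative. Then $\varphi''\le q(q-1)\Delta/D^2\le L$, and (b) holds. The substitution $u=R(\xi)$ shows that (21) equals $q^{-p/(p-1)}I_2$.

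For $q=\infty$, take $\varphi(u)=2\varepsilon u^2/D^2$. Again (a), (b) hold. Now (21) is at least $N_2(\varepsilon)/16$, while $I_2\le(p-1)N_2(\varepsilon)$.

*The term $I_1$.* Let $f(x)=L\|x\|^2/2$. This function satisfies (b) whenever $f_1\le\Delta$. Always use the long step. Since $\ell_k\le2\|x_k\|$,

$$\delta_k=\rho\ell_k^p\le\rho(8f_k/L)^{p/2}.\tag{22}$$

If $p>2$, start with $f_1=2\varepsilon$. By (22), at least $N_1(2\varepsilon)/(2\cdot8^{p/2})$ iterations are needed. This suffices, because $I_1\le2N_1(\varepsilon)/(p-2)$.

If $p=2$ and $L\ge16\rho$, start with $f_1=\Delta$. Then

$$f_{k+1}\ge(1-8\rho/L)f_k\ge\exp(-16\rho/L)f_k,$$

so at least $I_1/16$ iterations are needed.

If $p=2$ and $L<16\rho$, then $N_1<16$ and $N_2(\xi)\ge2\sigma/L>1/8$ for $\xi\le\Delta$. Hence $I_1\le128I_2$, and the example for $I_2$ suffices. □

Let $N^*(\varepsilon)$ be the least number of iterations within which some rule for choosing descent directions guarantees $f_k-f^*\le\varepsilon$, for all $f$ and $x_1$ satisfying (a), (b) and for all admissible steps. The rule may depend on $f$ in any way. For comparison, put

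$$J(\varepsilon)=\int_\varepsilon^\Delta R(\xi)\sqrt{L/\xi}\ \frac{d\xi}{\xi}.$$

This is the classical complexity of optimal first-order methods in high dimension [12]. Its order is $\sqrt{L/\mu}\log(\Delta/\varepsilon)$ for $q=2$, and $\sqrt{LD^2/\varepsilon}$ for $q=\infty$.

**Theorem 3.** *Let the constants be as in (b), and let $0<\varepsilon\le\Delta/2$. In every dimension,*

$$c\,I(\varepsilon)\le N^*(\varepsilon)\le C\,I(\varepsilon),$$

*where $c$ and $C$ depend only on $p$ and $q$. In particular, $N^*(\varepsilon)$ has the following orders.*

| Line search | Growth | Order of $N^*(\varepsilon)$ |
|---|---|---|
| $p=2$ | $q=2$ | $(L/\rho+\sigma/\mu)\log(\Delta/\varepsilon)$ |
| $p=2$ | $q=\infty$ | $(L/\rho)\log(\Delta/\varepsilon)+\sigma D^2/\varepsilon$ |
| $p=3$ | $q=\infty$ | $(L^{3/2}/\rho+\sigma^{1/2}D^{3/2})/\sqrt\varepsilon$ |

*With all other constants fixed, $N^*(\varepsilon)=O(J(\varepsilon))$ as $\varepsilon\to0$ if and only if $p=3-2/q$. For this exponent,*

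$$I(\varepsilon)=\Big[\frac{\rho_*}{\rho}+\Big(\frac{\sigma}{\rho_*}\Big)^{1/(p-1)}\Big]J(\varepsilon),\qquad\rho_*=\frac{L^{(p-1)/2}\Delta^{1/q}}{D}.\tag{23}$$

*Proof.* The two bounds are Theorems 1 and 2, and the table follows by integration.

The functions $N_1$ and $N_2$ are constant multiples of powers of $\xi$. By (20), a weighted mean of their exponents, with positive weights, equals $1/q-1/2\le0$. This is also the exponent of $R(\xi)\sqrt{L/\xi}$. The exponent of $N_1$ is $1-p/2$, which equals $1/q-1/2$ exactly when $p=3-2/q$. In that case all three exponents agree, and substitution gives (23). Otherwise one of the two exponents is strictly smaller than $1/q-1/2$, and $I(\varepsilon)/J(\varepsilon)\to\infty$. □

We now drop convexity, as in [6]. Algorithm A still converges, with no further hypothesis on its directions.

**Theorem 4.** *Suppose that (a) holds. For any $\Delta>0$ and any admissible steps, Algorithm A satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

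*Proof.* By (3), $\ell_k\to0$, and hence $y_k\to0$. Assumption (a) gives $\|g_k\|^2\le2L(f_1-\inf f)$. So the vectors $v_k$ are bounded. By (9), so are the numbers $w_k$ and $r_k/\theta_k=V_k/w_k$.

At a restart iteration, (4), (8) and (9) give

$$\frac{\|g_k\|^2}{r_k/\theta_k+\|g_k\|}\le\frac{-g_k^Td_k}{\|d_k\|}\le p\sigma\ell_k^{p-1}+\|y_k\| .$$

At any other regular iteration, (10) gives $\|g_k\|\le\frac94\|y_k\|$. Thus $g_k\to0$ along the regular iterations. Every other iteration is followed by a regular one, and $y_k\to0$, so the whole sequence tends to zero. □

The last theorem shows that, without convexity, no choice of directions improves the dimension-free bound of steepest descent.

**Theorem 5.** *Let $\varepsilon>0$ and $\varepsilon^2\le L\Delta/50$, and put*

$$H=\Delta\Big[\frac{L^p}{\rho\varepsilon^p}+\Big(\frac{\sigma}{\varepsilon^p}\Big)^{1/(p-1)}\Big].$$

*If (a) holds and $f_1-\inf f\le\Delta$, then steepest descent with any admissible steps reaches $\|g_k\|\le\varepsilon$ within $CH$ iterations. For some such function of one variable and some admissible steps, every descent method needs at least $cH$ iterations. The constants $c,C>0$ depend only on $p$.*

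*Proof.* Put $m_1=\rho(\varepsilon/L)^p$ and $m_2=(\varepsilon^p/\sigma)^{1/(p-1)}$, so that $H=\Delta/m_1+\Delta/m_2$.

Let $d_k=-g_k$ and $\|g_k\|>\varepsilon$. If $\ell_k\ge\|g_k\|/(2L)$, then $\delta_k\ge2^{-p}m_1$. Otherwise the slope is at most $-\varepsilon/2$ along the whole step. Then $\delta_k\ge\varepsilon\ell_k/2$, and (4) gives $p\sigma\ell_k^{p-1}\ge\varepsilon/2$. So $\delta_k$ is at least a constant times $m_2$. This proves the upper bound.

For the term $\Delta/m_2$, let $x_1=0$, let $f'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$, and let $f''=L$ beyond this interval. The initial gap is $\Delta/2+2\varepsilon^2/L\le\Delta$. Short steps have length at most $(\varepsilon/\sigma)^{1/(p-1)}$, so at least $\Delta/(4m_2)$ of them are needed.

For the term $\Delta/m_1$, put $\omega=L/(4\varepsilon)$ and define $\eta$ by $2\eta/\omega=\rho(10/\omega)^p$. If $\eta>\varepsilon/\pi$, then $m_1$ is at least a constant times $\varepsilon^2/L$. Since $m_1m_2^{p-1}\le(\varepsilon^2/L)^p$, the number $m_2$ is then at most a constant times $m_1$, and the previous example suffices.

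So let $\eta\le\varepsilon/\pi$, and choose $\phi\in(0,\pi/6]$ with $\sin\phi=\pi\eta/(2\varepsilon)$. Define

$$f(x)=-\frac{4\varepsilon}{\omega}\cos\omega x-\eta x,\qquad u_j=\frac{2\pi j-\pi/2}{\omega},\qquad z_j=\frac{2\pi j+\pi/2+\phi}{\omega}.$$

Then $|f''|\le L$, $f'(u_j)<-\varepsilon$ and $f'(z_j)>\varepsilon$. Moreover,

$$f(u_{j-1})-f(z_j)=\frac{\eta(\pi+\phi)}{\omega},\qquad f(z_j)-f(u_j)=\frac{\eta(\pi-\phi)}{\omega}.$$

Each step of the path $u_0,z_1,u_1,z_2,\dots$ starts downhill, has length at most $10/\omega$, lowers $f$ by at least $2\eta/\omega$, and ends with positive slope in the direction of motion. Hence it is admissible. In one variable every descent method uses these directions.

Let $M=\lfloor\Delta\omega/(4\pi\eta)\rfloor$, and replace $f$ to the right of $z_M$ by its tangent line. Then (a) holds, and

$$f(u_0)-\inf f\le\frac{2\pi M\eta+4\varepsilon+4\eta}{\omega}\le\frac\Delta2+\frac{22\varepsilon^2}{L}\le\Delta .$$

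The first $2M$ steps are unchanged. Since $\Delta\omega/(4\pi\eta)\ge L\Delta/(16\varepsilon^2)>3$, we have $M\ge\Delta/(4\pi\,40^pm_1)$. □

## 4. Discussion

Theorem 3 answers the efficiency question of [6] in the worst-case sense. Under quadratic growth, the original line search permits the rate $\sqrt{L/\mu}\log(\Delta/\varepsilon)$ precisely when $\rho$ and $\sigma$ both have the order $\sqrt{\mu L}$. On general smooth convex functions, with $\rho$ and $\sigma$ fixed, it limits every method to an error of order $1/k$. Replacing the square by a cube gives $1/k^2$ for any fixed $\rho\le\sigma$, and no other exponent $p\ge2$ does so. In each convex class one stored direction suffices, and even Newton directions cannot lower the order of the bound.

The results count line searches, not the trial points inside them. The lower bounds concern the least favourable admissible steps, so a particular way of selecting steps may do better. Theorem 1 requires the bounds $L$ and $\Delta$, and its constant has not been optimized. We make no claim about finite termination on quadratics or about numerical performance. We also leave open the worst-case order for the classical coefficient formulas under (3), (4); for exact searches see [4].
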